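\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}

\title{A Two-Thirds Law for Gradient-Estimation Error\\ in Smooth Stochastic Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recursive variance reduction lets a stochastic convex method estimate the gradient at its $k$th query with mean-square error $O((\sigma+L_\delta R)^2/k)$. Here $\sigma$ is the noise level, $L_\delta$ is the mean-square smoothness of the noise, and $R$ bounds the distance to a minimizer. The accompanying objective bounds contain an extra term $L_\delta R^2/\sqrt k$. We determine how far these guarantees can be improved in high dimension, for methods that report an estimate wherever they evaluate a gradient. Up to logarithmic factors, the best coefficient in the estimation bound is
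\[
\sigma^2+\sigma^{4/3}(L_\delta R)^{2/3}.
\]
The lower bound covers every randomized method that reaches a sufficiently small objective gap. It permits arbitrary reuse of samples and weakens only logarithmically with the number of evaluations. A restarted method that knows the problem parameters attains it with two evaluations per sample, together with the optimal objective bound $O(LR^2/k^2+R\sigma/\sqrt k)$ for $L$-smooth objectives. With one evaluation per sample, the least total estimation error needed to reach a small gap $\eps$ has order $\sigma^2\sqrt{LR^2/\eps}$, even for quadratics with additive Gaussian noise.
\end{abstract}

\section{Introduction}
Consider the smooth convex problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}f(x),\qquad f(x)=\E_\xi[f(x,\xi)],
\end{equation}
where only sampled gradients are available. A variance-reduced method for \eqref{eq:problem} offers two guarantees: its objective gap decreases, and so does the error of its gradient estimates. These goals compete. Averaging samples at one point gives an accurate estimate, whereas reducing the objective requires visiting points where the gradient is still unknown. This paper determines how much estimation error those visits force on any method.

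\paragraph{Variance reduction.}
The STORM estimator \cite{storm} carries an estimate from one query to the next by evaluating one sample at both. Dahan and Levy \cite{dahan} combined it with queries that move by $O(R/k)$ at step $k$. Yu, Chen, and Feng \cite{yu} introduced {\it VR-Adam-SHANG}, which is accelerated, is adaptively preconditioned, and uses two evaluations per sample. Its scalar version satisfies
\begin{subequations}\label{eq:known}
\begin{align}
\E\|g_k-\nabla f(x_k)\|^2&=O\!\left(\frac{\sigma^2(1+N)^2}{k}\right),
\qquad N:=\frac{L_\delta R}{\sigma},\label{eq:known-error}\\
\E[f(\hat x_k)-f(x^\star)]&=O\!\left(\frac{LR^2}{k^2}+\frac{R\sigma+L_\delta R^2}{\sqrt k}\right).\label{eq:known-gap}
\end{align}
\end{subequations}
Here $x_k$ is the query, $g_k$ the estimate, and $\hat x_k$ the output. The bounds in \cite{dahan} have the same orders. Along a path of speed $R/k$, retuning the memory of the estimator lowers $N^2$ to $N$; compare the tracking bound in \cite[Section~3]{chayti}. To go further one can also change the path, and a lower bound must account for every such choice.

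\paragraph{Acceleration and lower bounds.}
Without a requirement on the estimates, the optimal objective gap is of order $LR^2/k^2+R\sigma/\sqrt k$ \cite{ny,lan}. Classical lower bounds count evaluations. The chain of Nemirovski \cite{nemirovski} forces a method to discover directions one at a time. Randomized versions of such chains appear in \cite{ws}, and stochastic versions that release each direction with small probability appear in \cite{arjevani,wbss}. These arguments do not charge for estimation error. A method can query where a new direction barely affects the gradient, wait for its release, and make almost no error meanwhile.

Carmon et al.\ \cite{ball} showed that about $(R/r)^{2/3}$ minimizations over balls of radius $r$ are necessary and sufficient for convex optimization. A stochastic implementation is given in \cite{resque}. Our exponent is theirs, with $r=\sigma/L_\delta$, the distance over which the noise can decorrelate. Our task is to show that each of these steps costs about $\sigma^2$ in estimation error, however the queries are placed.

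\paragraph{Contributions and scope.}
Let $\cV$ be the total mean-square estimation error over all evaluations, defined in \eqref{eq:V}. For a target gap $0<\eps\le LR^2/8$, put
\[
T_\eps=\sqrt{LR^2/\eps},\qquad S_\eps=\sigma^2R^2/\eps^2,\qquad K_\eps=T_\eps+S_\eps .
\]
\begin{enumerate}
\item In high dimension, every method that reaches gap $\eps$ with $K$ evaluations has
\[
\sigma^2+\cV\ge c\,\sigma^2\min\left\{S_\eps,\ \frac{T_\eps}{\sqrt{\log 2K}},\ \Bigl(\frac{N}{\log 2K}\Bigr)^{2/3}\right\}
\]
(Theorem~\ref{thm:lower}). The main device is a mean-square smooth noise that releases a direction with probability nearly proportional to the squared error caused by not knowing it.

\item A method with two evaluations per sample reaches gap $\eps$ in $O(K_\eps)$ evaluations, with $\cV=O(\sigma^2\min\{T_\eps,(1+N^{2/3})\log^2K_\eps\})$ (Theorem~\ref{thm:upper}). When $S_\eps\ge T_\eps$, the two bounds match up to logarithmic factors. In particular, $(1+N)^2$ in \eqref{eq:known-error} can be replaced by $(1+N^{2/3})\log^2 2k$ while $L_\delta$ is removed from \eqref{eq:known-gap}, and the exponent $2/3$ cannot be lowered (Corollaries~\ref{cor:lower} and~\ref{cor:anytime}).

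\item If each sample is evaluated once, the least dimension-free value of $\sigma^2+\cV$ is $\Theta(\sigma^2T_\eps)$, even when $L_\delta=0$ (Theorem~\ref{thm:single}). Thus the second evaluation is necessary for \eqref{eq:known}.
\end{enumerate}
Our methods use $\sigma$ and $L_\delta$, which {\it VR-Adam-SHANG} does not need. They update the iterates with sampled gradients and compute the estimates alongside. The samples in Theorem~\ref{thm:lower} need not be convex or $L$-smooth individually. They satisfy the assumptions of \cite{yu}, whereas \cite{dahan} requires every sample to be $L$-smooth.

\paragraph{Notation and assumptions.}
Norms without subscripts are Euclidean or operator norms. The letters $c,C$ denote positive universal constants that may change between occurrences. The objective is convex, has an $L$-Lipschitz gradient, and has a minimizer with $\|x^\star\|\le R/2$. The noise $Z(x,\xi)=\nabla f(x,\xi)-\nabla f(x)$ satisfies the following conditions from \cite{yu}, for all $x,y\in\R^d$.

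\begin{assumption}[Centered noise]\label{ass:mean}
$\E Z(x,\xi)=0$.
\end{assumption}
\begin{assumption}[Variance bound]\label{ass:variance}
$\E[Z_r(x,\xi)^2]\le\sigma_r^2$ for each coordinate $r$, where $\sum_r\sigma_r^2=\sigma^2>0$.
\end{assumption}
\begin{assumption}[Noise smoothness]\label{ass:smooth}
$\E\|Z(x,\xi)-Z(y,\xi)\|^2\le L_\delta^2\|x-y\|^2$.
\end{assumption}
The value $L_\delta=\infty$ means that Assumption~\ref{ass:smooth} is dropped.

A \emph{method} is a measurable, possibly randomized rule that knows $L,R,\sigma,L_\delta$ and has access to independent samples. At evaluation $k=1,\dots,K$, it selects a point $x_k\in\R^d$ and a new or previously used sample $\xi$. It observes $\nabla f(x_k,\xi)$ and reports a vector $g_k$. Finally it returns $\hat x$. The method \emph{reaches gap $\eps$} if $\E[f(\hat x)-f(x^\star)]\le\eps$ on every admissible instance. Its \emph{total estimation error} is
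\begin{equation}\label{eq:V}
\cV=\sup_{\text{instances}}\ \sum_{k=1}^K\E\|g_k-\nabla f(x_k)\|^2 .
\end{equation}
When a STORM recursion re-evaluates its previous query, it reports its previous estimate. Hence \eqref{eq:known-error} gives $\cV=O(\sigma^2(1+N)^2\log 2K)$.

It matters that every evaluation is counted. Otherwise one could run any optimal method and report averages at an unrelated fixed point. Estimators that deliberately evaluate at one point and estimate at another, such as implicit gradient transport \cite{igt}, address a different question.

\section{Lower bound with arbitrary sample reuse}\label{sec:lower}

\subsection{Construction}
Fix integers $K\ge1$ and $T\ge32$, a number $0<p\le1/4$, and
\begin{equation}\label{eq:parameters}
\gamma=\log(1000KT)>8,\qquad \mu=\frac1{144\gamma T^2},\qquad d\ge(17\gamma T)^4 .
\end{equation}
Draw independent phases $\theta_{ir}$ uniformly from $[0,2\pi]$. With $x^{(r)}$ the $r$th coordinate of $x$, define
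\[
a_i(x)=\frac1{\gamma\sqrt d}\sum_{r=1}^d\bigl[\sin(\gamma x^{(r)}+\theta_{ir})-\sin\theta_{ir}\bigr],\qquad i=1,\dots,T .
\]
These random Fourier features \cite{rr} replace the linear forms in the chain of \cite{nemirovski}. At any fixed point, however distant, $a_i$ is typically small and its gradient is not. By \eqref{eq:parameters},
\begin{equation}\label{eq:features}
\|\nabla a_i\|_\infty\le d^{-1/2},\qquad \|\nabla^2a_i\|\le\gamma/\sqrt d\le\mu/2 .
\end{equation}

Fix a smooth $\chi:\R\to[0,1]$ that vanishes on $[-1,1]$ and equals one outside $(-2,2)$. Put $b(t)=t\chi(t)$ and
\[
\Phi_n=\log\Bigl(\sum_{i\le n}e^{a_i-i\gamma}+\sum_{i>n}e^{b(a_i)-i\gamma}\Bigr),\qquad 0\le n\le T .
\]
The mean objective is
\[
F(x)=\Phi_T(x)+\frac\mu2\|x\|^2 .
\]
The function $\Phi_0$ ignores every feature that is near zero. We split the remainder $\Phi_T-\Phi_0$ according to the feature involved and its weight. Fix a smooth $\pi\ge0$, compactly supported in $(-1,1)$, with $\sum_{j\in\mathbb Z}\pi(s+j)=1$ for all $s$. Set
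\[
D_i=\Phi_i-\Phi_{i-1},\qquad s_i=b(a_i)-i\gamma-\Phi_0,\qquad D_{ij}=\pi(s_i+j)D_i .
\]
Since $s_i\le0$, we have $D_i=\sum_{j\ge0}D_{ij}$. A sample $\xi$ consists of independent Bernoulli variables $\xi_{ij}$, called coins, with means $p_j$. Define
\begin{equation}\label{eq:sample}
F(x,\xi)=\Phi_0(x)+\frac\mu2\|x\|^2+\sum_{i=1}^T\sum_{j\ge0}\frac{\xi_{ij}}{p_j}D_{ij}(x),
\qquad p_j=p\,e^{-2j+j/\gamma}.
\end{equation}
The sum is locally finite, so $F(x,\xi)$ and its gradient are unbiased. This is a randomized telescoping sum of the kind used in \cite{rg}. The factor $e^{-2j}$ ties the release probability to the squared weight. The factor $e^{j/\gamma}$ makes the variance summable over $i$.

\subsection{Objective and noise bounds}
Write $v_i=\nabla a_i(0)$. Call the phases \emph{regular} if every entry of the Gram matrix of $v_1,\dots,v_T$ is within $1/(4T)$ of the corresponding entry of $I/2$. By Hoeffding's inequality, this fails with probability at most $2T^2e^{-d/(32T^2)}\le e^{-\gamma}$.

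\begin{lemma}[Mean objective]\label{lem:objective}
The function $F$ is strongly convex and $2$-smooth. For regular phases, its minimizer satisfies $\|x^\star\|\le576\gamma T^{3/2}$, and
\[
|a_T(x)|<1\quad\Longrightarrow\quad F(x)-F(x^\star)\ge\gamma T .
\]
\end{lemma}
\begin{proof}
Let $w_i=e^{a_i-i\gamma-\Phi_T}$. These weights sum to one. The Hessian of $\Phi_T$ is $\sum_iw_i\nabla^2a_i$ plus the covariance of the vectors $\nabla a_i$ under $w$. Thus \eqref{eq:features} gives $\frac\mu2I\preceq\nabla^2F\preceq2I$.

Put $\Psi(x)=\log\sum_ie^{\langle v_i,x\rangle-i\gamma}$. Since $|a_i(x)-\langle v_i,x\rangle|\le\mu\|x\|^2/4$,
\[
\Psi(x)+\tfrac\mu4\|x\|^2\le F(x)\le\Psi(x)+\tfrac{3\mu}4\|x\|^2 .
\]
For $v=\sum_iv_i$, regularity gives $\langle v_i,v\rangle\ge1/4$ and $\|v\|^2\le T$. Evaluation at $-12\gamma Tv$ therefore yields $F(x^\star)\le-\frac94\gamma T$. Also,
\[
\Psi(x)\ge\langle v,x\rangle/T-\gamma T\ge-\|x\|/\sqrt T-\gamma T .
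\]
Hence $\frac\mu4\|x^\star\|^2\le\|x^\star\|/\sqrt T$, which is the radius bound. Finally, $|a_T(x)|<1$ implies $F(x)\ge-1-\gamma T\ge F(x^\star)+\gamma T$.
\end{proof}

\begin{lemma}[Noise moments]\label{lem:noise}
There is a universal constant $C_1$ such that the noise in \eqref{eq:sample} satisfies, for all phases,
\[
\E[Z_r(x,\xi)^2]\le\frac{C_1}{pd},\qquad
\E\|Z(x,\xi)-Z(y,\xi)\|^2\le\frac{C_1}p\|x-y\|^2 .
\]
\end{lemma}
\begin{proof}
For a smooth function $\phi$, write $[\phi]=\sqrt d\,\|\nabla\phi\|_\infty+\|\nabla^2\phi\|$, evaluated pointwise. This quantity also bounds $\|\nabla\phi\|$. By \eqref{eq:features}, $[a_i]$ and $[b(a_i)]$ are at most $C$. The gradient of a log-sum-exp is a convex combination of the gradients of its exponents, and its Hessian has the form used above. Hence $[\Phi_n],[s_i]\le C$, independently of $T$.

Now write
\[
D_i=\log\bigl(1+\varphi(a_i)\omega_i\bigr),\qquad
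\varphi(t)=e^{t-b(t)}-1,\qquad \omega_i=e^{b(a_i)-i\gamma-\Phi_{i-1}}\le1 .
\]
The function $\varphi$ is smooth and supported in $[-2,2]$, and $1+\varphi(a_i)\omega_i\ge e^{-2}$. Moreover, $[\omega_i]\le C\omega_i$, and $|\Phi_{i-1}-\Phi_0|\le2$ gives $\omega_i\le e^{2+s_i}$. The chain and product rules yield
\[
|D_i|+[D_i]\le Ce^{s_i}\mathbf 1\{|a_i|\le2\},\qquad
[D_{ij}]\le Ce^{-j}\mathbf 1\{|a_i|\le2,\ |s_i+j|<1\}.
\]
At a given point, at most two values of $j$ contribute for each $i$. If any index has $|a_i|\le2$, let $i_0$ be the smallest. Every such index satisfies $s_i\le s_i-s_{i_0}\le4-(i-i_0)\gamma$. Therefore
\begin{equation}\label{eq:noise-sum}
\sum_{i,j}\frac{[D_{ij}]^2}{p_j}\le\frac Cp\sum_{i:\,|a_i|\le2}e^{s_i/\gamma}\le\frac{C_1}p .
\end{equation}
The noise $Z=\sum_{i,j}(\xi_{ij}/p_j-1)\nabla D_{ij}$ has independent centered coefficients with variances at most $1/p_j$. Thus \eqref{eq:noise-sum} proves the first bound. It also bounds the mean square of each unit directional derivative of $Z$ by $C_1/p$. Integration along the segment from $x$ to $y$ proves the second bound.
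\end{proof}

\subsection{Estimation error per released feature}
Run any method with $K$ evaluations on \eqref{eq:sample}, and write $x_{K+1}=\hat x$. Probabilities below include the phases, the samples, and the method's random seed.

\begin{lemma}[Cost of traversing the chain]\label{lem:chain}
With probability at least $3/4$, the phases are regular and at least one of the following holds:
\[
F(\hat x)-F(x^\star)\ge\gamma T,\qquad\qquad
\sum_{k=1}^K\|g_k-\nabla F(x_k)\|^2\ge\frac{cT}p .
\]
\end{lemma}
\begin{proof}
A superscript $(n)$ means that $a_{n+1},\dots,a_T$ are replaced by zero. Such truncated functions depend only on the phases of the first $n$ features, and $D_i^{(n)}=0$ for $i>n$.

\emph{A simulated oracle.}
Keep a counter, starting from $n_0=0$. Suppose evaluation $k$ requests $(x_k,\xi)$, and let $n=n_{k-1}$. Inspect the coins $\xi_{ij}$ with $i>n$ and $|s_i^{(n)}(x_k)+j|<1$. Let $I_k$ indicate that an inspected coin with $i=n+1$ equals one, and put $n_k=n+I_k$. If an inspected coin with $i\ge n+2$ equals one, abort. Otherwise return $\nabla F^{(n_k)}(x_k,\xi)$.

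For $n<T$, set
\[
t_k=s^{(n)}_{n+1}(x_k)\le0,\qquad r_k=\sum_{j:\,|t_k+j|<1}p_j\le\tfrac12 .
\]
Set $r_k=I_k=0$ once the counter has reached $T$ or the simulation has aborted. For $s\le0$,
\begin{equation}\label{eq:release}
\sum_{j:\,|s+j|<1}p_j\le2e^2p\,e^{(2-1/\gamma)s}\le41p\,(e^{2s}+e^{-2\gamma}).
\end{equation}
The last inequality follows by treating $s\ge-\gamma$ and $s<-\gamma$ separately.

Let $\mathcal G_k$ be generated by the phases, the seed, and all coins read through evaluation $k$. Unless the simulation has aborted, a coin with $i>n_{k-1}$ is either unread or known to be zero at the start of evaluation $k$. Its conditional mean is therefore at most $p_j$, even if the sample has been used before. In particular, $\E[I_k\mid\mathcal G_{k-1}]\le r_k$.

\emph{Exceptional events.}
Consider the following events for the simulation.
\begin{enumerate}
\item[(a)] It aborts.
\item[(b)] $|a_i(x_k)|\ge1$ for some $k\le K+1$ and $i>n_{k-1}$.
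\item[(c)] For some $k$ with $n_k=n_{k-1}=n<T$, the vector $\nabla a_{n+1}(x_k)$ is at distance less than $1/2$ from
\[
E_k=\operatorname{span}\{x_k,g_k,\nabla a_1(x_k),\dots,\nabla a_n(x_k)\}.
\]
\item[(d)] $n_K=T$ and $\Lambda_K<T/64$, where $\Lambda_k=\sum_{l\le k}r_l(1-I_l)$.
\end{enumerate}
Since $s_i^{(n)}\le-(i-n-1)\gamma$ for $i>n$, the first inequality in \eqref{eq:release} gives $\Prob(\mathrm a)\le4Ke^{-\gamma}$.

For (b), fix the coins and the seed. The event $\{n_{k-1}<i\}$, and the point $x_k$ on this event, depend only on the first $i-1$ features. At a fixed point, Hoeffding's inequality gives $\Prob(|a_i(x)|\ge1)\le2e^{-\gamma^2/8}$. Thus $\Prob(\mathrm b)\le2(K+1)Te^{-\gamma}$.

Likewise, the event $\{n_k=n_{k-1}=n\}$, and $x_k$ and $E_k$ on this event, depend only on the first $n$ features. Given these, $u=\nabla a_{n+1}(x_k)$ has independent centered coordinates bounded by $d^{-1/2}$, and $\E\|u\|^2=1/2$. Apply Hoeffding's inequality to $\|u\|^2$ and to the coefficients of $u$ along an orthonormal basis of $E_k$. We obtain $\|u\|^2\ge3/8$ and $\|\Pi_{E_k}u\|^2\le1/8$, where $\Pi$ denotes orthogonal projection, except with probability
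\[
e^{-d/32}+2(T+1)e^{-d/(16(T+1))}\le e^{-\gamma}.
\]
Hence $\Prob(\mathrm c)\le KTe^{-\gamma}$.

For (d), the bound $r_k\le1/2$ gives
\[
\E[I_k\mid\mathcal G_{k-1}]\le r_k\le2\,\E[r_k(1-I_k)\mid\mathcal G_{k-1}].
\]
Let $\tau$ be the first $k$ with $\Lambda_k\ge T/64$, or $K$ if there is none. Summation up to $\tau$ gives $\E n_\tau\le2\E\Lambda_\tau\le T/32+1$. Therefore $\Prob(\mathrm d)\le\Prob(n_\tau=T)\le1/16$.

By \eqref{eq:parameters}, with probability at least $3/4$ the phases are regular and none of (a)--(d) occurs. Work on this event.

\emph{Agreement with the true oracle.}
By the exclusion of (b), all $s_i$ agree near $x_k$ with $s_i^{(n_{k-1})}$, and near that point
\[
F(\cdot,\xi)-F^{(n_k)}(\cdot,\xi)=\sum_{i>n_k}\sum_j\frac{\xi_{ij}}{p_j}D_{ij}.
\]
Each term either vanishes near $x_k$ or has an inspected coin equal to zero. By induction, the simulation reproduces the true run.

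If $n_K<T$, then $|a_T(\hat x)|<1$, and Lemma~\ref{lem:objective} gives the first alternative. Suppose that $n_K=T$, so $\Lambda_K\ge T/64$. Let $\mathcal K$ be the set of $k$ with $n_k=n_{k-1}<T$. By \eqref{eq:release},
\begin{equation}\label{eq:exposure}
41p\sum_{k\in\mathcal K}e^{2t_k}\ge\frac T{64}-41pKe^{-2\gamma}\ge\frac T{128}.
\end{equation}
For $k\in\mathcal K$ and $n=n_k$, write $\nabla F(x_k)=\mu x_k+\sum_iw_i\nabla a_i(x_k)$. Since $|a_i(x_k)|<1$ for $i>n$, we have $w_{n+1}\ge e^{t_k-3}$ and $w_i\le e^{2-(i-n-1)\gamma}w_{n+1}$ for $i>n+1$. Projecting onto $E_k^\perp$ and using the exclusion of (c) gives
\[
\|g_k-\nabla F(x_k)\|\ge\frac{w_{n+1}}2-\sum_{i>n+1}w_i\ge\frac{e^{t_k-3}}4 .
\]
Together with \eqref{eq:exposure}, this proves the second alternative.
\end{proof}

\subsection{Lower bound and rates}
It remains to rescale the instance.

\begin{theorem}[Estimation lower bound]\label{thm:lower}
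Let $0\le L_\delta\le\infty$ and
\[
M=\min\left\{S_\eps,\ \frac{T_\eps}{\sqrt{\log2K}},\ \Bigl(\frac N{\log2K}\Bigr)^{2/3}\right\}.
\]
If $d\ge C(M\log2K)^4$, every method that reaches gap $\eps$ with $K$ evaluations satisfies
\[
\sigma^2+\cV\ge c\,\sigma^2M .
\]
\end{theorem}
\begin{proof}
Let $c_0>0$ be a sufficiently small universal constant. The claim is immediate if $c_0M<32$. Otherwise take $T=\min\{\lfloor c_0M\rfloor,32K\}$, so that $\gamma\le C\log2K$ and \eqref{eq:parameters} holds. Define
\[
f(x,\xi)=Gh\,F(x/h,\xi),\qquad
h=\frac R{1152\gamma T^{3/2}},\qquad G=\frac{2304\,\eps\sqrt T}R,\qquad p=\frac{C_1G^2}{\sigma^2}.
\]
The three terms defining $M$ ensure, in order, that
\[
p\le1/4,\qquad 2G/h\le L,\qquad \sigma/h\le L_\delta .
\]
For regular phases, Lemmas~\ref{lem:objective} and~\ref{lem:noise} show that the instance is admissible, with $\sigma_r^2=\sigma^2/d$.

The first alternative in Lemma~\ref{lem:chain} now means a gap of at least $Gh\gamma T=2\eps$. By Markov's inequality, it occurs together with regular phases with probability at most $1/2$. The second alternative therefore occurs with regular phases with probability at least $1/4$. Hence $\cV\ge cG^2T/p=c\,\sigma^2T/C_1$. The proof of the lemma also shows that $n_K=T$ with positive probability. Thus $T\le K$, and so $T=\lfloor c_0M\rfloor$.
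\end{proof}

The theorem applies even to methods that accept the extra term in \eqref{eq:known-gap}.

\begin{corollary}[Limit on the $1/k$ coefficient]\label{cor:lower}
Let $L_\delta<\infty$ and $C_0\ge1$. Suppose that, in every dimension and for every $k$, a method guarantees
\[
\E\|g_k-\nabla f(x_k)\|^2\le\frac Vk,\qquad
\E[f(\hat x_k)-f(x^\star)]\le C_0\left(\frac{LR^2}{k^2}+\frac{R\sigma+L_\delta R^2}{\sqrt k}\right).
\]
Then, with $Q=2+N+LR/\sigma+\sigma/(LR)$,
\[
\sigma^2+V\ge\frac{c\,\sigma^{4/3}(L_\delta R)^{2/3}}{\log^{5/3}(C_0Q)} .
\]
\end{corollary}
\begin{proof}
Stop at $K=\lceil8C_0^2Q^8\rceil$. The gap is at most $C_0R\sigma Q/\sqrt K\le\eps$, where $\eps=R\sigma/(2Q^3)$. Then $\eps\le LR^2/(2Q^2)$, so $\min\{S_\eps,T_\eps\}\ge Q\ge N^{2/3}$. Apply Theorem~\ref{thm:lower} with $\cV\le V(1+\log K)$.
\end{proof}

\section{A matching restarted method}\label{sec:upper}
We run an accelerated proximal scheme with a constant interpolation weight $\alpha$ and restart the estimator in each proximal step. Up to logarithmic factors, the restarts cost $\sigma^2/\alpha$ and the motion between restarts costs $\alpha^2L_\delta^2R^2$. These balance at $\alpha^{-1}\approx N^{2/3}$. The control of motion by a negative term in the energy follows \cite{ms,ball}. No ball constraint or line search is needed here.

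\subsection{Algorithm}
A \emph{block} has a center $y$, a weight $\lambda>0$, and a length $B$. Let $H_i=\sum_{l=1}^i1/l$, with $H_0=0$, and set
\[
\omega_i=\frac{2i}{B(B+1)},\qquad \tau_i=\frac2{i+1},\qquad \beta_i=\frac\lambda2\Bigl(1+\frac{H_i}{H_B}\Bigr).
\]
Start from $w_0=\bar z_0=y$. For $i=1,\dots,B$, draw a fresh sample $\xi_i$ and compute
\begin{subequations}\label{eq:block}
\begin{align}
z_i&=(1-\tau_i)\bar z_{i-1}+\tau_iw_{i-1},\\
w_i&=y-\beta_i^{-1}\textstyle\sum_{l\le i}\omega_l\nabla f(z_l,\xi_l),\\
\bar z_i&=(1-\tau_i)\bar z_{i-1}+\tau_iw_i,\\
g_i&=\nabla f(z_i,\xi_i)+(1-1/i)\bigl(g_{i-1}-\nabla f(z_{i-1},\xi_i)\bigr).
\end{align}
\end{subequations}
The correction in the last line is omitted for $i=1$. At both evaluations of $z_i$, the method reports $g_i$. The first three lines are accelerated dual averaging \cite{xiao}, and the last is STORM with the memory weights of \cite{root}. The harmonic growth of $\beta_i$ is chosen so that the quantity
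\[
D=\sum_{i=1}^B\frac{\|w_i-y\|^2}i
\]
appears both in the estimation error and in the energy dissipation.

For the outer iteration, fix $0<\alpha\le1/2$ and put $A_j=L^{-1}(1-\alpha)^{-j}$. Let $m$ be the first index with $A_m\ge R^2/\eps$. Start from $\bar x_0=v_0=0$. For $j=1,\dots,m$, run a block with
\begin{equation}\label{eq:outer}
y_j=(1-\alpha)\bar x_{j-1}+\alpha v_{j-1},\qquad
\lambda_j=\frac1{\alpha^2A_j},\qquad
B_j=\left\lceil4\alpha\sqrt{LA_j}+\frac{16\alpha\sigma^2A_j}\eps\right\rceil .
\end{equation}
Then set $\bar x_j=\bar z_{B_j}$ and $v_j=v_{j-1}+(w_{B_j}-y_j)/\alpha$. The output is $\bar x_m$.

\subsection{Block estimates}
In the next two lemmas, expectations are conditional on the history before the block.

\begin{lemma}[Estimation error in a block]\label{lem:block-error}
The updates \eqref{eq:block} satisfy
\[
\sum_{i=1}^B\E\|g_i-\nabla f(z_i)\|^2\le2\sigma^2H_B+160L_\delta^2\,\E D .
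\]
\end{lemma}
\begin{proof}
Translate so that $y=0$. The errors $U_i=g_i-\nabla f(z_i)$ obey
\[
iU_i=(i-1)U_{i-1}+Z(z_i,\xi_i)+(i-1)\bigl(Z(z_i,\xi_i)-Z(z_{i-1},\xi_i)\bigr).
\]
Thus $iU_i$ is a martingale, and
\[
i^2\E\|U_i\|^2\le2i\sigma^2+2L_\delta^2\sum_{l<i}l^2\E\|z_{l+1}-z_l\|^2 .
\]
Since $\sum_{i>l}i^{-2}\le1/l$, it suffices to show that $\sum_{i<B}i\|z_{i+1}-z_i\|^2\le80D$.

The identity $z_{i+1}-z_i=\tau_{i+1}(w_i-\bar z_i)+\tau_i(w_i-w_{i-1})$ gives
\[
i\|z_{i+1}-z_i\|^2\le\frac{16}i\bigl(2\|w_i\|^2+\|w_{i-1}\|^2+\|\bar z_i\|^2\bigr).
\]
We have $\sum_i\|w_{i-1}\|^2/i\le D$. Also, $\bar z_i=\sum_{l\le i}\frac{2l}{i(i+1)}w_l$ and $\sum_{i\ge l}\frac{2l}{i^2(i+1)}\le\frac2l$. Jensen's inequality gives $\sum_i\|\bar z_i\|^2/i\le2D$, which completes the bound.
\end{proof}

\begin{lemma}[Dissipation in a block]\label{lem:block-energy}
If $\lambda B^2\ge16L$, then for every point $u$ fixed before the block,
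\[
\E f(\bar z_B)-f(u)+\frac{\lambda\,\E D}{4H_B}
\le\frac\lambda2\bigl(\|u-y\|^2-\E\|u-w_B\|^2\bigr)+\frac{4\sigma^2}{\lambda B}.
\]
\end{lemma}
\begin{proof}
Write $Z_i=Z(z_i,\xi_i)$, $\Delta_i=w_i-w_{i-1}$, and $\Omega_i=\sum_{l\le i}\omega_l$. Then $\Omega_i\tau_i=\omega_i$ and $\Omega_B=1$. The point $w_i$ minimizes
\[
\psi_i(w)=\sum_{l\le i}\omega_l\ell_l(w)+\frac{\beta_i}2\|w-y\|^2,\qquad
\ell_l(w)=f(z_l)+\langle\nabla f(z_l,\xi_l),w-z_l\rangle .
\]
Consequently,
\[
\psi_i(w_i)-\psi_{i-1}(w_{i-1})
=\omega_i\ell_i(w_i)+\frac{\beta_{i-1}}2\|\Delta_i\|^2+\frac{\lambda\|w_i-y\|^2}{4H_B\,i}.
\]
Since $\bar z_i-z_i=\tau_i\Delta_i$, smoothness and convexity give
\[
\Omega_if(\bar z_i)-\Omega_{i-1}f(\bar z_{i-1})
\le\omega_i\ell_i(w_i)-\omega_i\langle Z_i,w_i-z_i\rangle+\frac{L\omega_i\tau_i}2\|\Delta_i\|^2 .
\]
Subtract the preceding identity. We have $L\omega_i\tau_i/2\le2L/B^2\le\lambda/8$ and $\beta_{i-1}/2\ge\lambda/4$. The pairing $\langle Z_i,w_{i-1}-z_i\rangle$ has mean zero, while
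\[
-\omega_i\langle Z_i,\Delta_i\rangle-\frac\lambda8\|\Delta_i\|^2\le\frac{2\omega_i^2\|Z_i\|^2}\lambda .
\]
Summing and using $\sum_i\omega_i^2\le2/B$ yields
\[
\E f(\bar z_B)+\frac{\lambda\,\E D}{4H_B}\le\E\psi_B(w_B)+\frac{4\sigma^2}{\lambda B}.
\]
Finally, $\psi_B(w_B)=\psi_B(u)-\frac\lambda2\|u-w_B\|^2$ and $\E\ell_i(u)\le f(u)$.
\end{proof}

\subsection{Upper bounds and rates}
When $N$ is large, ordinary minibatch acceleration is enough. Its analysis below retains the gradient-norm dissipation, as in \cite{shi}.

\begin{lemma}[Minibatch bound]\label{lem:minibatch}
Without Assumption~\ref{ass:smooth}, there is a method that evaluates each sample once, reaches gap $\eps$ with $K\le CK_\eps$, and has $\cV\le C\sigma^2T_\eps$.
\end{lemma}
\begin{proof}
For this proof only, set
\[
m=\lceil\sqrt8\,T_\eps\rceil,\quad a_j=\frac j{4L},\quad A_j=\frac{j(j+1)}{8L},\quad
b_j=\frac{m\sigma^2A_j}{LR^2},\quad B_j=\lceil b_j\rceil .
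\]
Start from $\bar x_0=v_0=0$. Let $G_j$ average $B_j$ fresh gradients at $y_j=(A_{j-1}\bar x_{j-1}+a_jv_{j-1})/A_j$. Update $\bar x_j=y_j-G_j/L$ and $v_j=v_{j-1}-a_jG_j$. Convexity and smoothness give
\begin{align*}
A_j(f(y_j)-f(x^\star))&\le A_{j-1}(f(\bar x_{j-1})-f(x^\star))+a_j\langle\nabla f(y_j),v_{j-1}-x^\star\rangle,\\
\E f(\bar x_j)&\le\E f(y_j)-\frac{\E\|\nabla f(y_j)\|^2}{2L}+\frac{\sigma^2}{2LB_j}.
\end{align*}
Define the energy
\begin{equation}\label{eq:energy}
\cE_j=A_j(f(\bar x_j)-f(x^\star))+\tfrac12\|v_j-x^\star\|^2 .
\end{equation}
Expanding the square and using $a_j^2\le A_j/(2L)$ yields
\[
\E\cE_j+\frac{A_j}{4L}\E\|\nabla f(y_j)\|^2
\le\E\cE_{j-1}+\frac{3A_j\sigma^2}{4LB_j}\le\E\cE_{j-1}+\frac{3R^2}{4m}.
\]
Since $\cE_0\le R^2/8$, the gap is at most $R^2/A_m\le\eps$, and $\sum_jb_j\E\|\nabla f(y_j)\|^2\le4m\sigma^2$.

Report the sampled gradient when $B_j=1$. Report zero when $B_j>1$, in which case $B_j\le2b_j$. Then $\cV\le9m\sigma^2$. The number of evaluations is at most $m+m^4\sigma^2/(4L^2R^2)\le CK_\eps$.
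\end{proof}

\begin{theorem}[Estimation upper bound]\label{thm:upper}
In every dimension, there is a method that evaluates each sample at most twice, reaches gap $\eps$ with $K\le CK_\eps$, and satisfies
\[
\cV\le C\sigma^2\min\bigl\{T_\eps,\ (1+N^{2/3})\log^2K_\eps\bigr\}.
\]
\end{theorem}
\begin{proof}
Lemma~\ref{lem:minibatch} covers $N=\infty$. Otherwise take $\alpha^{-1}=2+N^{2/3}$ in \eqref{eq:outer}. Then
\[
m\le1+2\alpha^{-1}\log T_\eps\le C(1+N^{2/3})\log K_\eps .
\]
If $T_\eps\le\max\{m,(1+N^{2/3})\log^2K_\eps\}$, that lemma again proves the claim. Assume the opposite and run \eqref{eq:outer}.

Apply Lemma~\ref{lem:block-energy} to block $j$ with $u=(1-\alpha)\bar x_{j-1}+\alpha x^\star$. Here
\[
u-y_j=\alpha(x^\star-v_{j-1}),\qquad u-w_{B_j}=\alpha(x^\star-v_j).
\]
Let $D_j$ be the value of $D$ in this block, let $H=H_{B_m}\le C\log K_\eps$, and use \eqref{eq:energy} with the present weights. Multiplication by $A_j$ and convexity give
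\[
\E\cE_j+\frac{\E D_j}{4\alpha^2H}\le\E\cE_{j-1}+\frac{4\sigma^2\alpha^2A_j^2}{B_j}
\le\E\cE_{j-1}+\frac{\eps\alpha A_j}4 .
\]
We have $\cE_0\le R^2/4$ and $\sum_j\alpha A_j=A_m-A_0\le2R^2/\eps$. Hence
\[
\E[f(\bar x_m)-f(x^\star)]\le R^2/A_m\le\eps,\qquad \sum_j\E D_j\le4\alpha^2HR^2 .
\]
Each estimate is reported at most twice, so Lemma~\ref{lem:block-error} gives
\[
\cV\le4\sigma^2H(m+320\alpha^2N^2)\le C\sigma^2(1+N^{2/3})\log^2K_\eps .
\]
Finally, $\sum_j\alpha\sqrt{A_j}\le2\sqrt{A_m}$ gives $\sum_jB_j\le m+12T_\eps+32S_\eps\le CK_\eps$.
\end{proof}

Random starting times convert the total error into a bound at each evaluation, in the form of \eqref{eq:known}.

\begin{corollary}[Bounds at every evaluation]\label{cor:anytime}
For $L_\delta<\infty$, a randomized method with at most two evaluations per sample satisfies, for every $k\ge1$,
\begin{align*}
\E\|g_k-\nabla f(x_k)\|^2&\le C\bigl(\sigma^2+\sigma^{4/3}(L_\delta R)^{2/3}\bigr)\frac{\log^22k}k,\\
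\E[f(\hat x_k)-f(x^\star)]&\le C\left(\frac{LR^2}{k^2}+\frac{R\sigma}{\sqrt k}\right).
\end{align*}
The expectations include the method's randomization.
\end{corollary}
\begin{proof}
Use epochs of $2n$ evaluations, for $n=1,2,4,\dots$. In each, choose $\eps=C(LR^2/n^2+R\sigma/\sqrt n)$ so that Theorem~\ref{thm:upper} needs at most $n$ evaluations. If $\eps>LR^2/8$, the origin already has gap at most $\eps$ and no run is needed. Otherwise start the run after an independent delay, uniform on $\{0,\dots,n-1\}$.

Spend all remaining evaluations at the origin with fresh samples, reporting the mean of all such gradients so far. Earlier epochs supply at least $n-1$ of them, so this mean has mean-square error at most $\sigma^2/n$. A given evaluation of the run falls at time $k$ with probability at most $1/n$, independently of its error. The error at time $k$ is therefore at most $(\sigma^2+\cV)/n$, where $\cV$ refers to the run. Since $n\le k\le4n$, the first bound follows. For the second, return the output of the last completed epoch, or the origin if there is none.
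\end{proof}

\section{Methods without sample reuse}\label{sec:single}
Theorem~\ref{thm:lower} is trivial for additive noise, where $N=0$. We now show that the benefit of additive noise depends entirely on reusing samples.

\subsection{Construction}
We use a planted quadratic of the type introduced by Simchowitz \cite{simchowitz}, with the spike at its critical strength. The arguments in \cite{ser,simchowitz} bound the information gained per exact query. We instead charge each noisy query by its posterior variance, in the spirit of Duncan's relation between information and filtering error \cite{duncan}.

Fix $0<\delta\le1/4$ and put $\varrho=1-\delta$. Let $W$ be a symmetric Gaussian matrix with density proportional to $e^{-d\Tr(W^2)/4}$. Draw $u,\zeta\sim\mathcal N(0,I/d)$ independently of each other and of $W$. Define
\[
A=W+uu^\top,\quad H=(\varrho+\varrho^{-1})I-A,\quad b=\zeta+\delta u,\quad
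F(x)=\tfrac12x^\top Hx-b^\top x .
\]
All limits below are in probability as $d\to\infty$, with $K$ and $\delta$ fixed. They are uniform over methods and noise levels. We use two classical facts: $\|W\|\to2$, and the spectral distribution of $W$ converges to the semicircle law on $[-2,2]$ \cite[Section~2.1]{agz}.

\begin{lemma}[Alignment of near-minimizers]\label{lem:alignment}
With probability tending to one, $0\prec H\preceq5I$, $\|x^\star\|^2\le1/\delta$, and
\[
F(x)-F(x^\star)\le\delta/32\quad\Longrightarrow\quad\langle u,x\rangle^2\ge\delta\|x\|^2/8>0 .
\]
\end{lemma}
\begin{proof}
Let $G=((\varrho+\varrho^{-1})I-W)^{-1}$. The two facts give
\[
\|G\|\to\frac\varrho{\delta^2},\qquad \frac{\Tr G}d\to\varrho,\qquad
\frac{\Tr G^2}d\to\kappa:=\frac{\varrho^2}{\delta(1+\varrho)}<\frac1{2\delta}.
\]
Quadratic forms of $G$ and $G^2$ in $u$ or $\zeta$ have the same limits as the normalized traces, and mixed forms tend to zero. Thus $H\succ0$ with probability tending to one, and
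\[
H^{-1}=G+\frac{Guu^\top G}{1-u^\top Gu}.
\]
It follows that $x^\star=G\zeta+Gu+o(1)$, and
\[
\|x^\star\|^2\to2\kappa,\qquad\langle u,x^\star\rangle\to\varrho,\qquad u^\top H^{-1}u\to\varrho/\delta .
\]
Also $\frac{\delta^2}2I\preceq H\preceq5I$ with probability tending to one.

Suppose that $(x-x^\star)^\top H(x-x^\star)\le\delta/16$. Then $\|x-x^\star\|^2\le1/(8\delta)$, so $\|x\|^2\le2/\delta$. Cauchy--Schwarz in the $H$-norm gives $\langle u,x\rangle\ge\varrho-\sqrt\varrho/4-o(1)\ge1/2$.
\end{proof}

\subsection{Information and estimation error}
Add $\mathcal N(0,\nu^2I/d)$ noise to each gradient, and reveal $b$ to the method. If no sample is reused, evaluation $k$ then amounts to observing $Y_k=Ax_k+\eta_k$, with independent $\eta_k\sim\mathcal N(0,\nu^2I/d)$. Write $x_{K+1}=\hat x$ and
\[
M_k=\nu^{-2}\sum_{l\le k}x_lx_l^\top,\qquad
\ell_k=\nu^{-2}x_k^\top(I+M_k)^{-1}x_k,\qquad X_k=\operatorname{span}\{x_1,\dots,x_k\}.
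\]

\begin{lemma}[Overlap and error]\label{lem:overlap}
With probability tending to one,
\[
\|g_k-\nabla F(x_k)\|^2\ge\frac{\nu^2\ell_k}2\quad(k\le K),\qquad
\|\Pi_{X_{K+1}}u\|^2\le2\delta^2\Bigl(1+\sum_{k=1}^K\ell_k\Bigr).
\]
\end{lemma}
\begin{proof}
Fix the method's seed. The likelihood of $Y_1,\dots,Y_k$ is the same as if the realized queries had been chosen in advance. Work in an eigenbasis of $M_k$, with eigenvalues $\lambda_i$. The part of the log-likelihood that is quadratic in $A$ is $-\frac d2\Tr(AM_kA)$. The data are therefore equivalent to independent Gaussian observations of the entries $A_{ij}$, $i\le j$, with precision $\lambda_i+\lambda_j$ times the prior precision of $W_{ij}$.

Condition on $u$, $b$, and these data. The coordinates of $Ax_k$ in $X_k^\perp$ are then independent Gaussians of variance $\nu^2\ell_k/d$. There are at least $d-K$ of them. Thus $\|g_k-\nabla F(x_k)\|^2$ stochastically dominates $\nu^2\ell_k\chi^2_{d-K}/d$, which proves the first claim.

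For the second claim, put
\[
q_k=\|\Pi_{X_k}u\|^2,\qquad\phi_k=u^\top M_k(I+M_k)^{-1}u .
\]
Let $\mathcal L_k$ be the likelihood ratio of $(b,Y_1,\dots,Y_k)$ given $u$, relative to the null model $A=W$, $b=\zeta$. Given the past, each observation is Gaussian with the same covariance in both models. Hence, given $u$, the process $\log\mathcal L_k-\Gamma_k/2$ is a centered martingale with predictable quadratic variation $\Gamma_k$. Here $\Gamma_k$ is the squared Mahalanobis distance between the two models for the realized queries. The entrywise description gives
\[
\Gamma_k=d\delta^2\|u\|^2+\frac d2\sum_{i,j}u_i^2u_j^2\frac{\lambda_i+\lambda_j}{1+\lambda_i+\lambda_j}
\le d\|u\|^2(\delta^2+\phi_k),
\]
by subadditivity of $t/(1+t)$. Since $\phi_k\le\|u\|^2\to1$, Chebyshev's inequality yields $\log\mathcal L_k\le\frac d2(\delta^2+\phi_k)+o(d)$.

In the null model, $u$ is independent of $X_{k+1}$. A change of measure and the chi-square moment generating function give
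\[
\E\bigl[\mathcal L_k^{-1}e^{(d-1)q_{k+1}/2}\bigr]\le d^{(K+1)/2}.
\]
By Markov's inequality, with probability tending to one,
\begin{equation}\label{eq:excess}
q_{k+1}-\phi_k\le2\delta^2,\qquad0\le k\le K .
\end{equation}

Finally, let $P=(I+M_{k-1})^{-1}$. Since $Px_k\in X_k$, the Sherman--Morrison formula and Cauchy--Schwarz give
\[
\phi_k-\phi_{k-1}=\frac{\langle\Pi_{X_k}u,Px_k\rangle^2}{\nu^2+x_k^\top Px_k}
\le(q_k-\phi_{k-1})\,\ell_k\le2\delta^2\ell_k .
\]
Sum over $k$ and apply \eqref{eq:excess} with $k=K$.
\end{proof}

\begin{theorem}[One evaluation per sample]\label{thm:single}
Let $d$ be sufficiently large in terms of $K$ and $T_\eps$. Every method that evaluates each sample once and reaches gap $\eps$ with $K$ evaluations satisfies
\[
\sigma^2+\cV\ge c\,\sigma^2T_\eps .
\]
This remains true when the instances are restricted to quadratics with additive $\mathcal N(0,\sigma^2I/d)$ noise. Lemma~\ref{lem:minibatch} attains the bound up to a constant.
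\end{theorem}
\begin{proof}
We may assume $T_\eps\ge144$. Set $\delta=36/T_\eps$ and $h=R\sqrt\delta/2$. Take $f(x)=\frac L5h^2F(x/h)$ and $\nu=5\sigma/(Lh)$. On the event in Lemma~\ref{lem:alignment}, the instance is admissible. A gap $\delta/32$ for $F$ corresponds to a gap $LR^2\delta^2/640\ge2\eps$ for $f$.

With probability at least $1/2-o(1)$, both lemmas apply and $\hat x$ meets this threshold. Then $\delta/8\le2\delta^2(1+\sum_k\ell_k)$, so
\[
\sigma^2+\sum_k\|g_k-\nabla f(x_k)\|^2\ge\frac{\sigma^2}{32\delta}.
\]
Taking expectations proves the claim.
\end{proof}

\subsection{Roles of sample reuse and noise smoothness}
The table lists the least dimension-free value of $1+\cV/\sigma^2$ at gap $\eps$. The first row is sharp up to constants. The second is sharp up to powers of $\log K_\eps$, provided $S_\eps\ge T_\eps$ and the number of evaluations is polynomial in $K_\eps$.

\begin{center}
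\begin{tabular}{lccc}
\toprule
Evaluations per sample & $L_\delta=0$ & $0<L_\delta<\infty$ & $L_\delta=\infty$\\
\midrule
One & $T_\eps$ & $T_\eps$ & $T_\eps$\\
Two, or unlimited & $1$ & $\min\{T_\eps,\,1+N^{2/3}\}$ & $T_\eps$\\
\bottomrule
\end{tabular}
\end{center}

Fix the problem parameters and let $K\to\infty$, with $\eps$ a sufficiently large constant multiple of $R\sigma/\sqrt K$. Without sample reuse, the best average error $\cV/K$ has order
\[
\sigma^{3/2}(LR)^{1/2}K^{-3/4}.
\]
Without Assumption~\ref{ass:smooth}, the same holds up to a factor $\sqrt{\log K}$, even with unlimited reuse. Both ingredients are therefore needed for the $1/k$ estimation rate in \eqref{eq:known}. In the range of the table, evaluating a sample more than twice saves at most logarithmic factors.

\section{Conclusion}
Under the assumptions of \cite{yu}, the best dimension-free coefficient in a $1/k$ estimation bound accompanying \eqref{eq:known-gap} is $\sigma^2+\sigma^{4/3}(L_\delta R)^{2/3}$, up to logarithmic factors. Two evaluations per sample attain it together with the optimal objective bound, and one evaluation does not suffice. The dependence on $L_\delta$ can thus be removed from the objective guarantee, but only reduced in the estimation guarantee.

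We have not determined the exact logarithmic factors or the full answer with sample reuse when $S_\eps<T_\eps$. Other open questions are whether the lower bound persists for individually convex and $L$-smooth samples, and whether the upper bound can be attained without knowing $\sigma$ and $L_\delta$.

\end{document}
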